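# The limits of averaging independent particle filters when the observations are random

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter can be parallelised by averaging $M$ independent copies with $N$ particles each. For a fixed record of observations, the mean square error of the average is $O(1/(MN)+1/N^2)$, so up to $N$ copies can be used without loss of rate. We show that this conclusion can fail when the observations are generated by the model and the error is averaged over them.

Consider the bootstrap filter at a fixed time in a linear Gaussian model of any dimension, with an invertible transition matrix, a non-zero observation matrix and non-singular noise covariances. We prove that the averaged squared bias, both of the posterior mean and in total variation, is $N^{-\alpha+o(1)}$, where
$$\alpha=\min\Big\{2,\ \tfrac12\big(\sqrt{1+8/r^2}-1\big)\Big\}.$$
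Here $r$ is the largest canonical correlation between a state and the observations from its time onwards, given the earlier ones. The exponent drops below 2 when $r^2>1/3$ and tends to 1 as $r\to1$. Only $N^{\alpha-1+o(1)}$ copies are then useful.

We also allow arbitrary bias corrections. Suppose that the density of the last state noise is known only up to a bounded factor and has to be sampled. We find the best worst-case exponent for averages of polynomially many independent estimators that use $N$ draws each. It too can be arbitrarily close to 1. Finally, for the Euler-discretised stochastic Lorenz 63 model, the averaged squared total variation bias of the bootstrap filter is not summable in $N$.

## 1 Introduction

Resampling makes the particles of a filter interact, and this is the main obstacle to a parallel implementation. One line of work restricts the interaction and studies what is lost [13, 15, 16]. Crisan, Míguez and Ríos [8] remove it between groups of particles altogether, by averaging $M$ independent bootstrap filters with $N$ particles each. For a fixed observation record $y$ and bounded test functions, they show that the bias is at most $\hat c_t(y)/N$. The mean square error (MSE) of the ensemble is therefore $O(1/(MN)+1/N^2)$, and it matches the rate of a centralised filter whenever $N\ge M$.

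For fixed observations these rates are well understood. The first-order term of the bias was identified in [10] and applied to independent filters in [15]. Upper and lower non-asymptotic estimates are given in [6]. However, $M$ and $N$ are normally chosen before the data arrive, and filters are commonly compared by their MSE over simulated data sets, as in the second experiment of [8]. For that criterion, the dependence of the bias on $y$ matters.

The closest work on random observations is that of González, Elvira and Míguez [11, 12]. For static importance samplers, they relate the Monte Carlo rate to the integrability, over the data, of the second moment of the weights. This is the quantity that controls the fixed-data bounds of [1], and it is integrable in linear Gaussian models. Such results concern the total error of a single sampler. They do not determine the averaged squared bias, which is the error that remains when $M\to\infty$. Random Gaussian observations also appear in studies of weight collapse [3], where the dimension grows. In this paper the dimension is fixed.

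We prove three results, which to our knowledge are new.

- For linear Gaussian models (under Assumption 1 below) we find the exact exponent $\alpha\in(1,2]$ of the averaged squared bias of the bootstrap filter. In a scalar model, $\alpha<2$ as soon as the predictive signal-to-noise ratio exceeds $1/2$. With $K$ particles in total, each filter needs $K^{1/\alpha+o(1)}$ of them to retain the centralised rate, rather than $K^{1/2}$.
- When the law of the last state noise is an unknown bounded perturbation of the Gaussian one, we find the best exponent for an average of polynomially many *arbitrary* independent estimators, each limited to $N$ draws of that noise.
- For the Lorenz 63 example of [8], with the error measured uniformly over bounded test functions, no number of independent bootstrap filters attains an averaged MSE of order $N^{-1-\eta}$ with $\eta>0$. A single filter already attains $N^{-1+o(1)}$.

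An importance sampler misses the posterior mass on which the normalised weight exceeds the sample size. This idea is central to [7]. Our main technical step turns it into a lower bound on the bias of a filter with repeated resampling, in a regime where the missed mass is small and errors made at different times might cancel.

Section 2 fixes the notation. Section 3 treats bootstrap filters, Section 4 arbitrary estimators and Section 5 the Lorenz model. Section 6 discusses the scope of the results. The lemmas are proved in the appendices.

## 2 Background

### 2.1 Notation and preliminaries

- We write $(f,\mu)=\int f\,d\mu$ and $d_{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The indicator of $B$ is $I_B$.
- $\mathbb P$ and $\mathbb E$ refer to the states and observations of the model. $P$ and $E$ refer to the randomness of an algorithm for given observations.
- The time $t\ge1$ is fixed, and $n=\log N$. The positive constants $c$ and $C$ may change from line to line and never depend on $M$ or $N$.

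We use the von Bahr–Esseen inequality [2]: if $d_1,\dots,d_k$ are martingale differences and $1\le p\le2$, then
$$E\Big|\sum_i d_i\Big|^p\le2\sum_iE|d_i|^p.\tag{1}$$

### 2.2 State-space Markov models

The signal $\{X_s\}_{s\ge0}$ is a Markov chain with initial law $\tau_0$ and kernels $\tau_s$. Given the signal, the observations $\{Y_s\}_{s\ge1}$ are independent with densities $g_s(\cdot|X_s)$. As in [8], each likelihood $g_s^{y_s}=g_s(y_s|\cdot)$ is positive and bounded.

Let $\pi_{s|u}$ be the law of $X_s$ given $y_{1:u}$. The filter is $\pi_s=\pi_{s|s}$ and the predictive measure is $\xi_s=\pi_{s|s-1}$. For $1\le s\le u$, define the bounded function
$$h_{s,u}(x)=\frac{p(y_{s:u}\mid X_s=x)}{p(y_{s:u}\mid y_{1:s-1})}=\frac{d\pi_{s|u}}{d\xi_s}(x).$$
By the Markov property, $h_{s,u}(x_s)$ is also the density of the law of $X_{1:s}$ given $y_{1:u}$ with respect to its law given $y_{1:s-1}$. If $f$ depends on a whole path, $(f,\pi_u)$ stands for $\mathbb E[f(X_{1:u})|y_{1:u}]$.

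### 2.3 Standard particle filter

**Algorithm 1** (Bootstrap filter). Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\tau_0$. For $s\ge1$:

1. Draw $\bar x_s^{(i)}\sim\tau_s(\cdot|x_{s-1}^{(i)})$ independently. Let $\bar\pi_s^N$ be the probability measure with masses proportional to $g_s^{y_s}(\bar x_s^{(i)})$ at these points.
2. Draw $x_s^{(1)},\dots,x_s^{(N)}$ independently from $\bar\pi_s^N$.

The empirical measures of the $\bar x_s^{(i)}$ and of the $x_s^{(i)}$ are denoted $\xi_s^N$ and $\pi_s^N$. The ensemble $\pi_t^{M\times N}$ is the average of $M$ independent copies of $\pi_t^N$, computed from the same observations. Its expectation is
$$\hat\pi_t^N=E[\pi_t^N]=E[\bar\pi_t^N].$$

Let $\mathbf x_s^{(i)}$ be the ancestral path of $\bar x_s^{(i)}$ over the times $1,\dots,s$. We also regard $\bar\pi_s^N$ as a measure on these paths. Let $\mathcal F_s$ be the history up to step 1 at time $s$, with $\mathcal F_0$ trivial. Given $\mathcal F_{s-1}$, the paths $\mathbf x_s^{(i)}$ are i.i.d. Put
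$$Z_0=1,\qquad Z_s=\prod_{k=1}^s(h_{k,k},\xi_k^N).$$
This is the usual likelihood estimate divided by the true likelihood.

We need two standard facts; see [9], or Lemmas 1 and 2 of [8]. The first is unbiasedness, applied to the chain of paths: for measurable $f\ge0$,
$$E\big[Z_{s-1}f(\mathbf x_s^{(i)})\big]=\mathbb E[f(X_{1:s})\mid y_{1:s-1}].\tag{2}$$
The second is that, for fixed $y$, $p\ge1$ and bounded $f$,
$$\|(f,\xi_s^N)-(f,\xi_s)\|_p+\|(f,\bar\pi_s^N)-(f,\pi_s)\|_p\le C_{s,p}(y)\|f\|_\infty N^{-1/2}.\tag{3}$$
A union bound and (2) give, for every measurable $B$,
$$P\{\bar x_s^{(i)}\in B\text{ for some }i\}\le P\{Z_{s-1}<\tfrac12\}+2N\xi_s(B).\tag{4}$$

## 3 Ensembles of bootstrap filters with random observations

### 3.1 Overview

The exact rates are obtained for the following models.

**Assumption 1.** $X_0$ is Gaussian and
$$X_s=AX_{s-1}+W_s,\qquad Y_s=HX_s+V_s,$$
with independent noises $W_s\sim\mathcal N(0,Q)$ and $V_s\sim\mathcal N(0,R)$. The matrix $A$ is invertible, $H\ne0$, and $Q$ and $R$ are positive definite.

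By translation we may suppose that $\mathbb EX_0=0$. Write $\pi_{s|u}=\mathcal N(m_{s|u},P_{s|u})$, and let $r_s^2\in(0,1)$ be the largest eigenvalue of $I-P_{s|s-1}^{-1}P_{s|t}$. Thus $r_s$ is the largest canonical correlation between $X_s$ and $Y_{s:t}$ given $Y_{1:s-1}$. Define
$$r=\max_{1\le s\le t}r_s,\qquad \alpha=\min\left\{2,\frac{\sqrt{1+8/r^2}-1}{2}\right\}.\tag{5}$$

We first bound the bias from above and below for a fixed record, without using Assumption 1. We then evaluate the bounds for Gaussian models and integrate over the data.

### 3.2 Bias bounds for a fixed observation record

For $\lambda\in(0,1]$, $u\le t$ and a path function $f$, let
$$\Delta_{\lambda,u}(f)=N^{-\lambda}\sum_{s=1}^u\mathbb E\big[|f(X_{1:u})|\,h_{s,u}(X_s)^\lambda\mid y_{1:u}\big].$$
The quantity that governs the bias is
$$\Delta_\lambda=\sum_{u=1}^t\Delta_{\lambda,u}(\mathbf 1)=N^{-\lambda}\sum_{1\le s\le u\le t}(h_{s,u}^{1+\lambda},\xi_s).$$
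In this subsection we write $\Delta=\Delta_\lambda$ and $p=1+\lambda$, and $C$ is an absolute constant.

Set $\Gamma_{s,u}f(x_{1:s})=h_{s,u}(x_s)\,\mathbb E[f(X_{1:u})\mid x_{1:s},y_{1:u}]$ and
$$S_0^u(f)=(f,\pi_u),\qquad S_s^u(f)=\frac{Z_{s-1}}N\sum_{i=1}^N\Gamma_{s,u}f(\mathbf x_s^{(i)}),\quad1\le s\le u.$$
Since $\Gamma_{s-1,u}f=h_{s-1,s-1}\,\tau_s\Gamma_{s,u}f$, this is an $\mathcal F_s$-martingale. Its final value is $Z_u(f,\bar\pi_u^N)$. We abbreviate $S(f)=S_t^t(f)$ and $Z=Z_t$. Let $\sigma_b$ be the first time $s$ at which $Z_s>b$.

**Lemma 1.** If $b\ge2$ and $|f|\le1$, then
$$E\big|S_{\sigma_b\wedge u}^u(f)-(f,\pi_u)\big|^p\le8b^\lambda\Delta_{\lambda,u}(f),\tag{6}$$
$$P\{\sigma_b\le t\}\le32\Delta/b,\tag{7}$$
$$E[S(|f|);\sigma_b\le t]\le32\Delta/b+32\,\Delta_{\lambda,t}(f)^{1/p}\Delta^{\lambda/p}.\tag{8}$$

**Proof:** See Appendix A. □

**Proposition 1.** If $|f|\le1$, then
$$|(f,\hat\pi_t^N)-(f,\pi_t)|\le C\Delta\qquad\text{and}\qquad E\big[((f,\pi_t^N)-(f,\pi_t))^2\big]\le C\Delta.$$

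**Proof:** Let $\mathcal E=(f,\bar\pi_t^N)-(f,\pi_t)$. As in [8], unbiasedness gives $E[Z\mathcal E]=0$, so that
$$E[\mathcal E]=E[(1-Z)\mathcal E].\tag{9}$$
Since $|\mathcal E|\le2$, the bounds (7) and (8) show that the event $\{\sigma_2\le t\}$ contributes at most $C\Delta$ to $E|(1-Z)\mathcal E|$ and to $E[\mathcal E^2]$.

On $\{\sigma_2>t\}$ we have $|Z-1|\le1$, $|S(f)-(f,\pi_t)|\le3$ and $|\mathcal E|\le|S(f)-(f,\pi_t)|+|Z-1|$. Both integrands are then at most
$$C\big(|S(f)-(f,\pi_t)|^p+|Z-1|^p\big),$$
and (6) applies. The last resampling step adds at most $1/N\le\Delta$ to the MSE. □

For the lower bound we need to know that underestimates of the likelihood have probability much smaller than $\Delta$.

**Lemma 2.** Let $\lambda<1$ and $0<\varepsilon\le\frac12$, and suppose that $\Delta^{1-\lambda}\le\varepsilon^4$. Then $P\{Z_u<1-\varepsilon\}\le64\varepsilon\Delta$ for every $u\le t$.

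**Proof:** See Appendix B. □

**Proposition 2.** Let $\lambda<1$ and $0<\varepsilon\le\frac12$. Let $f=f_0+f_1$ be a function of $x_t$ with $(f,\pi_t)=0$, $|f|\le1$, $|f_0|\le1$ and $0\le f_1\le1$. Assume that
$$\max\big\{\Delta^{1-\lambda},\ |(f_0,\pi_t)|,\ \Delta_{\lambda,t}(f_0)/\Delta\big\}\le\varepsilon^6.\tag{10}$$
If $1\le s\le t$, $L>0$ and $B\subseteq\{h_{s,t}\ge LN\}$, then
$$-(f,\hat\pi_t^N)\ge\tfrac12\mathbb E[f_1(X_t)I_B(X_s)\mid y_{1:t}]-\frac2L\pi_{s|t}(B)-C\varepsilon^{1-\lambda}\Delta.$$

**Proof:** By (9), the left-hand side equals $E[(Z-1)(f,\bar\pi_t^N)]$. We split this expectation into four parts.

*(i) The event $Z<1-\varepsilon$.* By Lemma 2, it contributes at most $64\varepsilon\Delta$ in absolute value.

*(ii) The event $|Z-1|\le\varepsilon$.* Its intersection with $\{\sigma_2\le t\}$ contributes at most $16\varepsilon\Delta$ in absolute value, by (7). On the remainder, the absolute value of the integrand is at most $2\varepsilon^{1-\lambda}|Z-1|^\lambda|S(f)|$. Hölder's inequality and (6) bound its expectation there by $32\varepsilon^{1-\lambda}\Delta$.

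*(iii) The event $G=\{Z>1+\varepsilon\}$ and the function $f_0$.* The absolute value of the integrand is at most $|S(f_0)|$. By (6) and (7) with $b=2$, we have $P(G)\le32\Delta\varepsilon^{-2}$. Now take $b=1/\varepsilon$. By (8) and (10),
$$E[|S(f_0)|;\sigma_b\le t]\le64\varepsilon\Delta.$$
By (6), (10) and Hölder's inequality,
$$E[|S(f_0)|;G,\sigma_b>t]\le\varepsilon^6P(G)+(8\varepsilon^{6-\lambda}\Delta)^{1/p}P(G)^{\lambda/p}\le64\varepsilon\Delta,$$
because $(6-3\lambda)/p\ge1$.

*(iv) The event $G$ and the function $f_1$.* Put $F(x_{1:t})=f_1(x_t)I_B(x_s)$. The integrand is non-negative, and it is at least $S(F)/2$ when $Z\ge2$. This part is therefore at least
$$\tfrac12(F,\pi_t)-\tfrac12E[S(F);Z<2].$$
Moreover $S(F)\le Z$, and $S(F)=0$ unless some $\bar x_s^{(i)}$ lies in $B$. Since $N\xi_s(B)\le\pi_{s|t}(B)/L$, inequality (4) and Lemma 2 give
$$\tfrac12E[S(F);Z<2]\le64\varepsilon\Delta+2\pi_{s|t}(B)/L.$$
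Adding the four parts completes the proof. □

### 3.3 Bias rates for linear Gaussian models

Assumption 1 holds from here to the end of Section 4, and constants may depend on the model and on $t$. Let $\iota=(\iota_1,\dots,\iota_t)$ be the vector of normalised innovations. It is an invertible linear function of $y_{1:t}$, and it is standard normal under $\mathbb P$.

Fix $s\le u\le t$. Choose linear coordinates $x^j$ for $X_s-m_{s|s-1}$ in which $P_{s|s-1}=I$ and $P_{s|u}=\operatorname{diag}(1-\rho_j^2)$. Then $0\le\rho_j\le r$, because $P_{s|u}\ge P_{s|t}$.

The vector $m_{s|u}-m_{s|s-1}$ is linear in $\iota_{s:u}$ and has covariance $\operatorname{diag}(\rho_j^2)$. Its coordinates are therefore $\mu_j=\rho_j\langle v_j,\iota\rangle$, where the vectors $v_j$ with $\rho_j>0$ are orthonormal. We set $v_j=0$ when $\rho_j=0$. In these coordinates,
$$\log h_{s,u}(x)=\text{const}+\sum_j\left[\frac{(x^j)^2}2-\frac{(x^j-\mu_j)^2}{2(1-\rho_j^2)}\right].\tag{11}$$
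Completing the square gives
$$(h_{s,u}^{1+\lambda},\xi_s)=\text{const}\cdot\exp\Big\{\tfrac12\sum_j\beta(\lambda,\rho_j)\langle v_j,\iota\rangle^2\Big\},\qquad\beta(\lambda,\rho)=\frac{\lambda(1+\lambda)\rho^2}{1+\lambda\rho^2}.\tag{12}$$
The constants do not depend on $y$. The same calculation shows that the probability measure proportional to $h_{s,u}^{1+\lambda}\xi_s$ is Gaussian. Its covariance does not depend on $y$, and its mean has coordinates
$$\frac{1+\lambda}{1+\lambda\rho_j^2}\,\mu_j.\tag{13}$$

The function $\beta$ is strictly increasing in each positive argument, so
$$\Delta_\lambda\le CN^{-\lambda}\exp\{\beta(\lambda,r)|\iota|^2/2\}.\tag{14}$$
Note that $\beta(1,r)<1$. Also, $\beta(\lambda,r)<\frac12$ is equivalent to $r^2\lambda(2\lambda+1)<1$. Hence
$$\mathbb E[\Delta_1]\le C/N,\qquad\mathbb E[\Delta_\lambda^2]\le C_\lambda N^{-2\lambda}\quad\text{for }0<\lambda<\alpha/2.\tag{15}$$

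For $k\le t$, use (12) to write $(h_{k,t}^{1+\lambda},\xi_k)=c_ke^{q_k(\iota)}$, where $q_k$ is a quadratic form. Let $\mathbb P_k^\lambda$ be the law of $X_{1:t}$ given $y_{1:t}$, reweighted by $h_{k,t}(X_k)^\lambda$ and normalised. This law is Gaussian, with a covariance that does not depend on $y$. Under it, $X_t$ has mean $m_{t|t}+\Lambda_k\iota$ for some matrix $\Lambda_k$.

From now on, $s$ denotes a time with $r_s=r$. We order the coordinates of the pair $(s,t)$ so that $\rho_1=r$, and put $v=v_1$. The next lemma rules out cancellations between different times.

**Lemma 3.** For every $\lambda\in(0,1]$:

(a) $q_s(v)=\beta(\lambda,r)/2>q_k(v)$ for all $k\ne s$;

(b) $\Lambda_sv\ne0$.

**Proof:** See Appendix C. □

Let $D_N=\int x\,\hat\pi_t^N(dx)-m_{t|t}$ be the bias of the estimated posterior mean. We can now state the main result.

**Theorem 1.** Under Assumption 1, with $\alpha$ given by (5),
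$$\mathbb E\big[d_{TV}(\hat\pi_t^N,\pi_t)^2\big]=N^{-\alpha+o(1)}\qquad\text{and}\qquad\mathbb E|D_N|^2=N^{-\alpha+o(1)}$$
as $N\to\infty$.

**Proof:** *Step 1: truncation and upper bounds.* For a unit vector $e$, let
$$\varphi(x)=\langle e,x-m_{t|t}\rangle,\qquad f=\frac\varphi n\,I_{\{|\varphi|\le n\}}.\tag{16}$$
Then $|f|\le1$, and $(f,\pi_t)=0$ by symmetry.

Let $\Xi$ be the largest norm among the $(t+1)N$ Gaussian vectors drawn by the algorithm, namely the initial states and the noises. Its law does not depend on $y$, and every particle at time $t$ has norm at most $C\Xi$. Therefore
$$E\big[(\varphi-nf,\pi_t^N)^2\big]\le\varrho_N:=E\big[(C\Xi+|m_{t|t}|)^2;\ C\Xi+|m_{t|t}|>n\big].\tag{17}$$
By Gaussian tail bounds, $\varrho_N$ decays faster than every power of $N$. This holds after averaging over $y$, and also uniformly on any set of the form $\{|\iota|\le C\sqrt n\}$.

It follows that $|D_N|\le2n\,d_{TV}(\hat\pi_t^N,\pi_t)+\sqrt{\varrho_N}$. Proposition 1 and (15) now give both upper bounds. The same inequality shows that it only remains to prove $\mathbb E|D_N|^2\ge N^{-\alpha-o(1)}$.

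*Step 2: the case $r^2>1/3$.* Take $\lambda=\alpha/2<1$, so that $\beta(\lambda,r)=\frac12$. Define $\kappa>0$ and $\ell>0$ by
$$\kappa=\frac{r^2}2\,\frac{(1+\lambda)^2-\lambda^2(1-r^2)}{(1+\lambda r^2)^2},\qquad\kappa\ell^2=n+n^{3/4}.$$
We restrict attention to records with $|\iota-\ell v|\le1$. All the estimates in this step are uniform over these records and hold for large $N$.

Let $\Delta_*=N^{-\lambda}(h_{s,t}^{1+\lambda},\xi_s)$. By (12) and (14),
$$\Delta_*=N^{-\lambda}e^{\ell^2/4+O(\ell)},\qquad\Delta_*\le\Delta_\lambda\le\Delta_*e^{O(\ell)}.\tag{18}$$

Let $B$ be the unit ball centred at the mean of $X_s$ under $\mathbb P_s^\lambda$. By (13), its points satisfy
$$x^1=\frac{1+\lambda}{1+\lambda r^2}\,r\ell+O(1),\qquad x^j=O(1)\quad(j\ge2).$$
By (11), $\log h_{s,t}=\kappa\ell^2+O(\ell)$ on $B$. With $L=\exp(n^{3/4}/2)$, this gives $LN\le h_{s,t}\le L^4N$ on $B$. Since $\mathbb P_s^\lambda\{X_s\in B\}$ is a positive constant,
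$$\pi_{s|t}(B)=\Delta_*\,\mathbb E_s^\lambda\big[(h_{s,t}(X_s)/N)^{-\lambda}I_B(X_s)\big]\ge\Delta_\lambda N^{-o(1)}.\tag{19}$$
On the other hand, $B$ lies at distance at least $c\ell$ from $m_{s|t}$, so $\pi_{s|t}(B)\le N^{-c}$. By (19), we also have $\Delta_\lambda\le N^{-c}$.

Put $a=|\Lambda_sv|$, which is positive by Lemma 3(b), and take $e=\Lambda_sv/a$ in (16). Let $f_1=fI_{\{\varphi>a\ell/2\}}$ and $f_0=f-f_1$. We make three observations.

- Under $\pi_t$, $\varphi$ is centred Gaussian with fixed variance. Hence $|(f_0,\pi_t)|=(f_1,\pi_t)\le N^{-c}$.
- Under $\mathbb P_s^\lambda$, $\varphi(X_t)$ has mean $a\ell+O(1)$ and fixed variance. The $s$-th term of $\Delta_{\lambda,t}(f_0)$ is thus at most $\Delta_*\mathbb P_s^\lambda\{\varphi(X_t)\le a\ell/2\}\le\Delta_*N^{-c}$. Every other term is at most $\Delta_*N^{-c}$ by Lemma 3(a).
- Given $y_{1:t}$ and $X_s=x\in B$, the variable $\varphi(X_t)$ has mean $a\ell+O(1)$ and bounded variance. Since $\ell=o(n)$, we get $\mathbb E[f_1(X_t)I_B(X_s)|y_{1:t}]\ge\frac{a\ell}{4n}\pi_{s|t}(B)$.

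Thus (10) holds with $\varepsilon=N^{-c}$ for a small $c>0$. Proposition 2 and (19) yield
$$-(f,\hat\pi_t^N)\ge\Big(\frac{a\ell}{8n}-\frac2L\Big)\pi_{s|t}(B)-CN^{-c}\Delta_\lambda\ge\Delta_\lambda N^{-o(1)}.$$
By (17) and (18), $|D_N|^2\ge N^{-2\lambda-o(1)}e^{\ell^2/2}$. The records under consideration have probability at least $e^{-\ell^2/2-O(\ell)}$. Multiplying the two bounds gives $\mathbb E|D_N|^2\ge N^{-\alpha-o(1)}$.

*Step 3: the case $r^2\le1/3$.* Here $\alpha=2$, and it is enough to show that the first-order bias of [10, 15] does not vanish. We derive the version we need. Fix $y$ and a unit vector $e$, and let $f$ be as in (16). By (9),
$$-(f,\hat\pi_t^N)=E[(Z-1)S(f)]-E[(Z-1)^2(f,\bar\pi_t^N)].$$
Each $Z_k$ is a product of bounded factors, so (3) gives $\|Z_k-1\|_4=O(N^{-1/2})$. Using (3) again, the second term is $O(N^{-3/2})$.

By orthogonality of martingale increments, the first term equals
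$$\frac1N\sum_{k=1}^tE\Big[Z_{k-1}^2\operatorname{Cov}\big(h_{k,t}(\bar x_k^{(1)}),\Gamma_{k,t}f(\mathbf x_k^{(1)})\mid\mathcal F_{k-1}\big)\Big].$$
The function $\Gamma_{k,t}f$ depends only on $x_k$, is bounded uniformly in $N$, and has zero mean under $\xi_k$. By (3), the last display is $N^{-1}\sum_k(h_{k,t}\Gamma_{k,t}f,\xi_k)+O(N^{-3/2})$.

Multiply by $nN$, and use (17) and dominated convergence. With $\lambda=1$ in the definitions of $c_k$, $q_k$ and $\Lambda_k$, we obtain
$$ND_N\longrightarrow-\sum_{k=1}^tc_ke^{q_k(\iota)}\Lambda_k\iota.$$
By Lemma 3, this limit is non-zero when $\iota$ is a large multiple of $v$, and hence on an open set. Fatou's lemma gives $\liminf_NN^2\,\mathbb E|D_N|^2>0$. □

### 3.4 Error rate and time–error index of the ensemble

Define
$$\mathcal R(M,N)=\mathbb E\,E\Big|\int x\,\pi_t^{M\times N}(dx)-m_{t|t}\Big|^2.$$
This is the excess of the mean square tracking error of the ensemble over that of the Kalman filter.

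**Corollary 1.** Under Assumption 1,
$$\mathcal R(M,N)=\frac{N^{-1+o(1)}}M+N^{-\alpha+o(1)},$$
where the $o(1)$ terms do not depend on $M$. In particular, if $K=MN\to\infty$ and $N=K^{\theta+o(1)}$ with $0<\theta\le1$, then
$$\mathcal R(M,N)=K^{-\min\{1,\alpha\theta\}+o(1)}.$$

**Proof:** By independence, $\mathcal R(M,N)=\mathcal V_N/M+\mathbb E|D_N|^2$, where $\mathcal V_N$ is the total variance of one filter's estimate, averaged over $y$. Proposition 1 with $\lambda=1$, together with (15) and (17), gives $\mathcal V_N\le Cn^2/N$.

The last resampling step alone gives
$$N\mathcal V_N\ge\mathbb E\,E\big[\operatorname{Var}_{\bar\pi_t^N}(\varphi)\big]\ge\mathbb E\,E\big[\operatorname{Var}_{\bar\pi_t^N}(\tanh\varphi)\big].$$
The right-hand side has a positive limit by (3) and bounded convergence. Theorem 1 completes the proof. □

**Remark 1.** The time–error index of [8] is the running time $N$ multiplied by the MSE rate. For fixed data it is $1/M+1/N$. Averaged over the data it becomes $N^{o(1)}(1/M+N^{1-\alpha})$, so the gain from parallelisation saturates at $M=N^{\alpha-1+o(1)}$.

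**Remark 2.** If $r^2>1/3$, no function $\hat c_t(y)$ satisfying $d_{TV}(\hat\pi_t^N,\pi_t)\le\hat c_t(y)/N$ for all $N$ can be square integrable. An integrable one always exists, by Proposition 1 and (15).

**Remark 3.** In a scalar model, $r^2\ge\mathsf S/(1+\mathsf S)$ with $\mathsf S=H^2P_{t|t-1}/R$, and equality holds for $t=1$. Hence $\alpha<2$ whenever $\mathsf S>1/2$.

As an example, take the random walk with $A=H=Q=R=1$ and initial variance $(\sqrt5-1)/2$. Then $P_{s|s-1}=(\sqrt5+1)/2$ for all $s$, and the smallest smoothing variance tends to $1/\sqrt5$ as $t\to\infty$. Thus $\alpha\to\sqrt5-1\approx1.24$. For large fixed $t$, the centralised rate requires about $K^{0.81}$ particles per filter.

## 4 Ensembles of arbitrary estimators

It is natural to try to reduce the bias of each filter before averaging; see [5] for one such method. We now determine how much this can achieve. The transition must be partly unknown for the question to make sense, since otherwise each processor could run the Kalman filter.

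**Definition 1.** Fix a model satisfying Assumption 1. Let $\mathcal W$ be the class of models obtained by giving the last noise $W_t$ a density $\gamma$ with respect to $\mathcal N(0,Q)$, where $\frac12\le\gamma\le\frac32$.

A *local estimator* is a measurable function of $y_{1:t}$, of $N$ fresh independent draws of this noise, and of private randomness. It may depend on the Gaussian model, but not on $\gamma$. Put
$$\mathcal R^*(M,N)=\inf_T\ \sup_{\mathcal W}\ \mathbb E\,E\big|T-\mathbb E[X_t\mid Y_{1:t}]\big|^2,$$
where $T$ ranges over arithmetic means of $M$ local estimators that are independent given the observations. They need not be identically distributed.

A call to a simulator of $\tau_t$, at any state, amounts to one draw of the noise. The definition therefore covers every resampling scheme, jackknife or signed reweighting that learns about $\gamma$ through at most $N$ such calls.

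Let $r_0^2\in(0,1)$ be the largest eigenvalue of $I-Q^{-1}\operatorname{Cov}(W_t|y_{1:t})$ in the Gaussian model.

**Theorem 2.** In the setting of Definition 1:

(a) if $\log M=o((\log N)^2)$, then $\mathcal R^*(M,N)\ge N^{-1/r_0^2-o(1)}$;

(b) for every $\eta>0$ there is an integer $k$ such that $\mathcal R^*(N^k,N)\le N^{-1/r_0^2+\eta}$ for all large $N$.

Part (a) uses polynomial approximation, in the spirit of lower bounds for functional estimation [4]. Part (b) uses the familiar geometric series estimator of a reciprocal [14].

**Proof:** (a) A subscript 0 refers to the Gaussian model. There is a linear functional $w$ of $W_t$ with prior law $\mathcal N(0,1)$ and posterior law $\mathcal N(r_0\zeta,1-r_0^2)$, where $\zeta$ is a standard normal linear function of $\iota_t$. The matrix
$$\operatorname{Cov}_0(X_t,W_t\mid y)=P_{t|t}P_{t|t-1}^{-1}Q$$
is invertible. We can therefore choose a unit vector $e$ such that $\varphi=\langle e,X_t-m_{t|t}\rangle$ has positive posterior covariance with $w$.

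Fix $\delta>0$. Let $\ell=\sqrt{2(1+\delta)n}$ and $\psi=I_{\{w>\ell\}}-I_{\{w<-\ell\}}$. Then $\mathbb E_0\psi=0$ and $\mathbb E_0\psi^2\le N^{-1-\delta}$. Consider the models $\gamma=1+\theta\psi$ with $0\le\theta\le\frac12$. In model $\theta$, the posterior mean of $\varphi$ is
$$F(\theta)=\frac{a\theta}{1+b\theta},\qquad a=\mathbb E_0[\varphi\psi\mid y],\quad b=\mathbb E_0[\psi\mid y].$$
Let $\mathcal Y=\{|r_0\zeta-\ell|\le1\}$, so that $\mathbb P_0(\mathcal Y)=N^{-(1+\delta)/r_0^2+o(1)}$. On $\mathcal Y$, the threshold $\ell$ is within distance 1 of the posterior mean of $w$. Hence $a\ge c$ and $c\le b\le1$ for large $N$.

Fix $y\in\mathcal Y$ and write $\langle e,T-m_{t|t}\rangle=M^{-1}\sum_mT_m$, where $T_m$ comes from the $m$-th local estimator. Let
$$J=\Big\lceil\frac{\log M}{\delta n}\Big\rceil+1=o(n),\qquad\theta_i=\frac i{2(J+1)},\quad0\le i\le J+1.$$
We claim that the conditional MSE is at least $N^{-o(1)}$ at one of these parameter values, uniformly in $y\in\mathcal Y$ and in $T$. We may assume that it is at most 1 at $\theta=0$. Then $\sum_m\operatorname{Var}_0T_m\le M^2$.

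The likelihood ratio of one processor's draws is $\prod_{i=1}^N(1+\theta\psi_i)=\sum_j\theta^j\Psi_j$, where $\Psi_j$ is the $j$-th elementary symmetric polynomial of the $\psi_i$. Under $\theta=0$ the $\Psi_j$ are orthogonal, and
$$E_0\Psi_j^2=\binom Nj(\mathbb E_0\psi^2)^j\le N^{-\delta j}.$$
By the Cauchy–Schwarz inequality, $E_\theta T_m$ differs from a polynomial of degree at most $J$ in $\theta$ by no more than $(\operatorname{Var}_0T_m)^{1/2}N^{-\delta(J+1)/2}$. Therefore $G(\theta)=M^{-1}\sum_mE_\theta T_m$ differs from such a polynomial by at most
$$\sqrt M\,N^{-\delta(J+1)/2}\le N^{-\delta}.$$

The finite difference of order $J+1$ over the points $\theta_i$ annihilates this polynomial. Applied to $F$, it has absolute value
$$\frac ab\,\frac{(J+1)!\,(b\theta_1)^{J+1}}{\prod_{i=0}^{J+1}(1+b\theta_i)}\ge c^{J+1}.$$
The absolute values of its coefficients sum to $2^{J+1}$. Thus
$$\max_i|F(\theta_i)-G(\theta_i)|\ge(c/2)^{J+1}-N^{-\delta}=N^{-o(1)},$$
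which proves the claim.

In every model of $\mathcal W$, the density of the observations is at least half the Gaussian one. Summing the $J+2$ risks and integrating over $\mathcal Y$ gives $\mathcal R^*(M,N)\ge N^{-(1+\delta)/r_0^2-o(1)}$. Since $\delta$ is arbitrary, (a) follows.

(b) Let $h$ be the density of the Gaussian posterior of $W_t$ with respect to $\mathcal N(0,Q)$, and let $\chi(W_t)=\mathbb E_0[X_t-m_{t|t}\mid W_t,y]$. In model $\gamma$, the posterior mean is $m_{t|t}+U/z$, where $z$ and $U$ are the expectations of $h$ and $h\chi$ for one draw of the noise. We have $\frac12\le z\le\frac32$ and $|U|\le C$.

Fix $\delta\in(0,1)$. If $|\iota_t|^2>2(1-\delta)n/r_0^2$, the local estimator returns $m_{t|t}$. These records contribute at most $N^{-(1-\delta)/r_0^2+o(1)}$ to the risk.

Otherwise, form $2J+1$ disjoint batches of $\lfloor N/(2J+1)\rfloor$ draws, where $J$ is now a constant. From separate batches compute:

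- a sample mean $\hat U$ of $h\chi$;
- sample means $\hat z_1,\dots,\hat z_J$ of $h$;
- sample means of $h$ projected onto $[\frac12,\frac32]$, denoted $\tilde z_1,\dots,\tilde z_J$.

Return
$$m_{t|t}+\hat U\sum_{j=1}^J\frac1{\tilde z_j}\prod_{i<j}\Big(1-\frac{\hat z_i}{\tilde z_i}\Big).$$
By independence, its bias is $-(U/z)\vartheta^J$, where $\vartheta=E[1-z/\tilde z_1]$. Also $|\vartheta|\le2E|\hat z_1-z|$.

The calculation leading to (12) applies to $h$, with $r_0$ in place of $r$ and $\iota_t$ in place of $\iota$. Since $\beta(\delta,r_0)\le\delta(1+\delta)r_0^2$, inequality (1) gives
$$E|\hat z_1-z|^{1+\delta}\le CN^{-\delta}e^{\beta(\delta,r_0)|\iota_t|^2/2}\le CN^{-\delta^3}.$$
For a sufficiently large constant $J$, the squared bias is therefore $O(N^{-1/r_0^2})$.

Finally, the second moments of $h$ and $h\chi$ are at most $C\|h\|_\infty\le Ce^{|\iota_t|^2/2}\le CN^{1/r_0^2}$. The variance of the local estimator is thus bounded by a fixed power of $N$. Averaging $N^k$ copies makes it negligible when $k$ is large. Taking $\delta$ small proves (b). □

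**Remark 4.** For a scalar model with $t\ge2$, we have $P_{t-1|t-1}\le R/H^2$, and so
$$\frac1{r_0^2}=\frac{H^2P_{t|t-1}+R}{H^2Q}\le1+\frac{(1+A^2)R}{H^2Q}.$$
If $H^2Q>(1+A^2)R$, no averaging scheme in the sense of Definition 1 attains $O(1/(MN)+1/N^2)$ uniformly over $\mathcal W$, even for $M=N$. As $R\to0$, the best exponent tends to 1.

## 5 Example: Stochastic Lorenz 63 model

The first example in [8] is the Euler scheme
$$\begin{aligned}
X_{1,k}&=X_{1,k-1}-T_d\,\mathsf s\,(X_{1,k-1}-X_{2,k-1})+\sqrt{T_d}\,U_{1,k},\\
X_{2,k}&=X_{2,k-1}+T_d(\mathsf rX_{1,k-1}-X_{2,k-1}-X_{1,k-1}X_{3,k-1})+\sqrt{T_d}\,U_{2,k},\\
X_{3,k}&=X_{3,k-1}+T_d(X_{1,k-1}X_{2,k-1}-\mathsf bX_{3,k-1})+\sqrt{T_d}\,U_{3,k},
\end{aligned}$$
with $(\mathsf s,\mathsf r,\mathsf b)=(10,28,8/3)$ and $T_d=10^{-3}$. The initial state is Gaussian and the $U_{i,k}$ are independent standard normal variables. The signal is this chain sampled every 100 steps, and $Y_t=X_{1,100t}+V_t$ with $V_t\sim\mathcal N(0,\frac12)$.

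**Theorem 3.** For this model and every fixed $t\ge1$,
$$\mathbb E\Big[\sup_{|f|\le1}E\big[((f,\pi_t^N)-(f,\pi_t))^2\big]\Big]\le N^{-1+o(1)},\qquad\text{but}\qquad\sum_{N\ge1}\mathbb E\big[d_{TV}(\hat\pi_t^N,\pi_t)^2\big]=\infty.$$
Consequently, if $\pi_t^N$ is replaced by $\pi_t^{M\times N}$, the first quantity is not $O(N^{-1-\eta})$ for any $\eta>0$ and any choice of $M=M(N)$.

**Proof:** *Upper bound.* Let $\lambda<1$. The observation densities are uniformly bounded, so $h_{s,u}\le C/p(y_{s:u}|y_{1:s-1})$. By Jensen's inequality,
$$\mathbb E(h_{s,u}^{1+\lambda},\xi_s)=\mathbb E\big[h_{s,u}(X_s)^\lambda\big]\le C\int p(y_{s:u})^{1-\lambda}\,dy_{s:u}.$$
The observations are polynomials in Gaussian variables and have moments of all orders. The integral is therefore finite, by Hölder's inequality. Proposition 1 gives the bound $C_\lambda N^{-\lambda}$ for every $\lambda<1$.

*Divergence.* Fix $y_{1:t-1}$ and work conditionally on it. Let $k=100t$ and $O=X_{1,k}$. Given all the other noises and the initial state,
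$$O=-\mathsf sT_d^3\,U_{1,k-2}U_{3,k-2}+\text{an affine function of }(U_{1,k-2},U_{3,k-2}).$$
This pair of variables is independent of the other noises, the initial state and $Y_{1:t-1}$. Hence $\mathbb Ee^{aO}=\infty$ for $a=2/(\mathsf sT_d^3)$.

Let $F(x)=\mathbb P\{O>x\}$. The function $e^{2ax}F(x)$ is unbounded, but it is bounded on each half-line $(-\infty,j]$. Choose $x_j\le j$ at which it is at least half its supremum over that half-line, and put $F_j=F(x_j)$. Then $x_j\to\infty$, $0<F_j\to0$, and
$$F(x_j-x)\le2e^{2a|x|}F_j\qquad\text{for every real }x.$$
Integrating over $V_t$ gives $\mathbb P\{Y_t>x_j-1\}\le CF_j$.

The density of $V_t$ at any point is at most a constant times its integral over the interval of radius 1 around that point. Therefore $p(y_t|y_{1:t-1})\le CF_j$ for all $y_t>x_j$.

The event $\{O>x_j,\ 0<V_t<1\}$ has probability $cF_j$. On it, $Y_t>x_j$, and the value of $h_{t,t}$ at the true state is at least $c/F_j$. Let $B=\{h_{t,t}\ge4N\}$. There is thus a constant $c_1>0$ such that
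$$\mathbb E[\pi_t(B);Y_t>x_j]\ge cF_j\qquad\text{whenever }N\le c_1/F_j.$$

By (4), $\hat\pi_t^N(B)\le P\{Z_{t-1}<\frac12\}+\frac12\pi_t(B)$. The first term does not depend on $y_t$, and it tends to zero by (3). Since $\mathbb P\{Y_t>x_j\}\le CF_j$, there is an $N_0$, independent of $j$, such that
$$\mathbb E[d_{TV}(\hat\pi_t^N,\pi_t);Y_t>x_j]\ge cF_j\qquad\text{for }N_0\le N\le c_1/F_j.$$
The Cauchy–Schwarz inequality gives $\mathbb E[d_{TV}(\hat\pi_t^N,\pi_t)^2]\ge c_2F_j$ in the same range, with $c_2>0$.

Letting $j\to\infty$, every tail of the conditional series is at least $c_1c_2$, so that series diverges. Integration over $y_{1:t-1}$ proves the second assertion. The last one follows because the MSE of an ensemble, maximised over $|f|\le1$, is at least $d_{TV}(\hat\pi_t^N,\pi_t)^2$. □

**Remark 5.** This argument uses the extreme tails of the Euler scheme. It rules out a faster asymptotic rate, but it makes no prediction for the particle numbers used in the experiments of [8].

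## 6 Discussion

The rate $1/(MN)+1/N^2$ of [8] holds for each observation record, but it does not in general survive averaging over records. Under Assumption 1, the variance term keeps its exponent, while the squared bias has a transition at $r^2=1/3$. Beyond that point, the slower rate is produced by rare records whose innovations have size of order $\sqrt{\log N}$. All the filters receive the same record, so their independence offers no protection against it. The exponent depends only on Kalman covariances and can be computed before any data are collected.

Our results concern a fixed time horizon, and the rates are determined up to factors $N^{o(1)}$. Theorem 2 applies to arithmetic averages of estimators with a hard limit on the number of simulator calls. It does not cover estimators of unbounded random cost, algorithms that evaluate the unknown transition density, or nonlinear combinations such as weighting the filters by their likelihood estimates.

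## Appendix A. Proof of Lemma 1

The difference $S_{\sigma_b\wedge u}^u(f)-(f,\pi_u)$ is the sum, over $s\le u$ and $i\le N$, of the terms
$$d_{s,i}=I_{\{\sigma_b\ge s\}}\frac{Z_{s-1}}N\Big(\Gamma_{s,u}f(\mathbf x_s^{(i)})-E\big[\Gamma_{s,u}f(\mathbf x_s^{(i)})\mid\mathcal F_{s-1}\big]\Big).$$
In lexicographic order, these are martingale differences. Centring increases a $p$-th absolute moment by a factor of at most $2^p\le4$. Also $Z_{s-1}^p\le b^\lambda Z_{s-1}$ on $\{\sigma_b\ge s\}$. Finally, since $|f|\le1$,
$$|\Gamma_{s,u}f|^p\le h_{s,u}^{1+\lambda}\,\mathbb E\big[|f|\mid x_{1:s},y_{1:u}\big].$$
Using (2) and the density property of $h_{s,u}$, we obtain
$$E|d_{s,i}|^p\le4b^\lambda N^{-p}\,\mathbb E\big[|f(X_{1:u})|\,h_{s,u}(X_s)^\lambda\mid y_{1:u}\big].$$
Inequality (1) now gives (6).

On $\{\sigma_b=u\}$ we have $S_{\sigma_b\wedge u}^u(\mathbf 1)-1=Z_u-1>b/2$. By (6) and Markov's inequality, $P\{\sigma_b=u\}\le32\Delta_{\lambda,u}(\mathbf 1)/b$. Summing over $u$ gives (7).

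By optional stopping, the left-hand side of (8) equals $E[S_{\sigma_b}^t(|f|);\sigma_b\le t]$. By Hölder's inequality and (6), this is at most
$$P\{\sigma_b\le t\}+\big(8b^\lambda\Delta_{\lambda,t}(f)\big)^{1/p}P\{\sigma_b\le t\}^{\lambda/p}.$$
Substituting (7) gives (8). □

## Appendix B. Proof of Lemma 2

The case $u=0$ is trivial. For $u\ge1$, let $f$ be the indicator of the paths that satisfy $h_{s,u}(x_s)\le N\Delta$ for all $s\le u$. Markov's inequality gives
$$1-(f,\pi_u)\le\Delta^{1-\lambda}\le\varepsilon/2.$$
On these paths $h_{s,u}\le(N\Delta)^{1-\lambda}h_{s,u}^\lambda$. Therefore
$$\Delta_{1,u}(f)\le\Delta^{1-\lambda}\Delta\le\varepsilon^4\Delta.$$

Since $Z_u\ge S_u^u(f)$, the event $Z_u<1-\varepsilon$ implies $S_u^u(f)<(f,\pi_u)-\varepsilon/2$. Take $b=1/\varepsilon$. Apply (7) with the given $\lambda$, and apply (6) with $\lambda$ replaced by 1. Chebyshev's inequality yields
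$$P\{Z_u<1-\varepsilon\}\le32\varepsilon\Delta+\frac4{\varepsilon^2}\cdot\frac8\varepsilon\,\varepsilon^4\Delta=64\varepsilon\Delta.\qquad\square$$

## Appendix C. Proof of Lemma 3

(a) By (12), $q_k(v)\le\beta(\lambda,r)/2$, with equality for $k=s$. Suppose that equality holds at time $k$, and use the coordinates of the pair $(k,t)$. Then $v=\sum_ja_jv_j$, where the sum runs over the indices with $\rho_j=r$, and $\sum_ja_j^2=1$.

Let $\zeta=\langle v,\iota\rangle$ and $\mathcal G_k=\sigma(X_{0:k},Y_{1:k-1})$. The variables $x^i$ and $\langle v_j,\iota\rangle$ are jointly Gaussian and independent of $Y_{1:k-1}$. Their covariance is $\rho_j$ if $i=j$, and zero otherwise. By the Markov property,
$$\mathbb E[\zeta\mid\mathcal G_k]=r\sum_ja_jx^j.$$
This is a non-zero linear function of $X_k-m_{k|k-1}$, and its variance is $r^2$.

Suppose now that equality held at two times $k<k'$. The martingale $\mathbb E[\zeta|\mathcal G_\cdot]$ would have the same variance at both times, so its two values would coincide almost surely. But the value at time $k'$ is a $\mathcal G_{k'-1}$-measurable variable plus a non-zero linear function of $W_{k'}$. Since $Q$ is positive definite, it is not $\mathcal G_k$-measurable. This is a contradiction.

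(b) Take $\iota=v$. By (13), reweighting by $h_{s,t}^\lambda$ moves the first coordinate of the mean of $X_s$ by
$$\frac{\lambda r(1-r^2)}{1+\lambda r^2}\ne0.$$
It does not change the law of $X_t$ given $X_s$ and $y_{1:t}$.

Let $J_k\ge0$ be the Hessian of $x\mapsto-\log p(y_{k:t}|X_k=x)$. The map $x\mapsto\mathbb E[X_k|X_{k-1}=x,y_{1:t}]$ is affine, with the invertible linear part $(Q^{-1}+J_k)^{-1}Q^{-1}A$. Composing these maps for $k=s+1,\dots,t$ shows that the mean of $X_t$ also moves. □
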